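\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Rn}{\mathbb R^n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\BB}[2]{\mathbb B(#1;#2)}
\newcommand{\slope}{|\partial f|}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\tphi}{\tilde\varphi}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
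\title{The exact Kurdyka-\L ojasiewicz modulus is attained by descent methods at degenerate strict and generic minimizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
The Kurdyka-\L ojasiewicz (KL) inequality bounds the length and the error of descent sequences from above. We prove matching lower bounds for individual functions. Let $f$ be lower semicontinuous and definable in an o-minimal structure. Let $\bar x$ be a strict local minimizer or, if the structure is polynomially bounded, a generic local minimizer, and suppose that the KL inequality with exponent $1/2$ fails at $\bar x$. We show that the exact modulus of Wang and Wang agrees locally, up to a factor arbitrarily close to one, with the radius of the sublevel sets in the directions normal to the solution set. We then exhibit a region adherent to $\bar x$, open when $f$ is continuous, from which \emph{every} descent sequence that does not fall below the value $f(\bar x)$ has, up to constants, the length and the rate predicted by the exact modulus. When $\bar x$ is a global minimizer, this applies to the PALM algorithm. When $f$ is convex and analytic with unique minimizer $\bar x$, gradient descent with a small constant step attains the rate from almost every initial point of a given sublevel set. Polynomial examples show that neither genericity nor convexity can be omitted.
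\end{abstract}

\section{Introduction}

Many convergence rates in nonconvex optimization are obtained in two steps. One checks that the algorithm satisfies a sufficient decrease condition and a relative error condition, and one finds a desingularizing function for the objective \cite{AB09,ABS13,BST14,FGP15}. If this function is $ct^{1-\theta}$ with $\theta\in(1/2,1)$, the conclusion is
\begin{equation}\label{eq:classical}
f(x_k)-f(x_\infty)=O\big(k^{-\frac1{2\theta-1}}\big),\qquad
\norm{x_k-x_\infty}=O\big(k^{-\frac{1-\theta}{2\theta-1}}\big).
\end{equation}

Wang and Wang \cite{WW} optimized the second step. They constructed the smallest concave desingularizing function, called the exact modulus, and derived from it the best bound on the length of PALM iterates that this argument can give. They left the computation of the modulus for concrete models as a problem. Their result also leaves open whether the argument itself loses anything. The modulus is determined by the points of smallest slope, and an algorithm has no evident reason to visit those points. We therefore ask:
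\begin{equation}\label{eq:question}
\emph{For a given function and a given method, is the exact modulus attained?}
\end{equation}
Model functions such as $|x|^p$ show that \eqref{eq:classical} cannot be improved for the whole class of functions with a given exponent. Question \eqref{eq:question} concerns each member of the class.

We work in Euclidean space $\Rn$ and write $\BB xr$ for an open ball. Functions $f:\Rn\to(-\infty,\infty]$ are always proper and lower semicontinuous (lsc). The limiting subdifferential \cite{RW} is denoted by $\partial f$, and $\slope(x)=\dist(0,\partial f(x))\in[0,\infty]$. Brackets such as $[f\le t]$ denote the set of points satisfying the enclosed condition. We write $u\asymp v$ if $u/v$ stays between two positive constants, and $u\sim v$ if $u/v\to1$.

\begin{defn}[\cite{WW}]\label{def:KL}
Let $U$ be a neighborhood of $\bar x\in\dom\partial f$, let $\mu=f(\bar x)$, and let $\eta>0$.

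(i) A continuous, concave, strictly increasing $\varphi:[0,\eta)\to\R$ with $\varphi(0)=0$ is a \emph{concave desingularizing function} with respect to $U$ and $\eta$ if its left derivative satisfies
\[\varphi_-'(f(x)-\mu)\,\slope(x)\ge1\qquad\text{on }U\cap[0<f-\mu<\eta].\]
The \emph{KL exponent} at $\bar x$ is the infimum of those $\theta\in[0,1)$ for which $ct^{1-\theta}$ is such a function for some $c$, $U$ and $\eta$.

(ii) The \emph{exact modulus} with respect to $U$ and $\eta$ is
\[\tphi(t)=\int_0^th(s)\,ds,\qquad h(s)=\sup\big\{1/\slope(x):x\in U,\ s\le f(x)-\mu<\eta\big\},\]
where $1/\infty=\sup\emptyset=0$.
\end{defn}

The existence of desingularizing functions for definable functions is due to Kurdyka \cite{Kur98} and, without smoothness, to Bolte, Daniilidis, Lewis and Shiota \cite{BDLS07}. At a strict minimizer, the KL exponent is known to be determined by the order of growth. This was proved by Gwo\'zdziewicz \cite{Gw99} for analytic functions and by Pham \cite{Pham20} in a semialgebraic setting; see also \cite{DI15}. For convex functions, the KL inequality is equivalent to an error bound under a moderate growth assumption \cite{BNPS17}. Further tools for computing exponents and constants appear in \cite{JO26,LMY23}.

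The lower bounds known to us concern special situations. For the convex forward-backward method, linear convergence forces quadratic growth \cite{GRV23}. Sublinear lower bounds are available for gradient descent in overparametrized matrix sensing \cite{XDD24}. In continuous time, slow solutions have been constructed under conditions on the leading nonlinear term \cite{AS88,CCR15,GGH15}, whose order need not be the one that determines the KL exponent. Closest to our method is the proof of the gradient conjecture by Kurdyka, Mostowski and Parusi\'nski \cite{KMP00}, extended in \cite{KP06}. They follow the ratio $f/\norm x^p$ along a smooth gradient trajectory and show that it has finitely many asymptotic critical values. We borrow the idea of following such a ratio. A descent sequence, however, can move at a large angle to the negative gradient, and controlling it requires a stronger estimate.

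We call a local minimizer \emph{regular} if it satisfies the estimates in Definition~\ref{def:regular}. A regular minimizer is \emph{degenerate} precisely when no multiple of $\sqrt t$ is desingularizing there. For definable $f$, our results are the following.
\begin{itemize}
\item Every strict local minimizer is regular. In a polynomially bounded structure, for example when $f$ is semialgebraic, the regular points contain a dense relatively open subset of the local minimizers with any given value (Proposition~\ref{prop:regular}). This is what we mean by ``generic''.
\item At a regular minimizer where the growth is not sharp, the exact modulus is given, up to a factor arbitrarily close to one, by a formula involving only function values (Theorem~\ref{thm:formula}).
\item Theorem~\ref{thm:main}, our main result, answers \eqref{eq:question} affirmatively at degenerate regular minimizers. Every descent sequence in the sense of Definition~\ref{def:descent} that starts in an explicit region satisfies two-sided length and rate estimates. In the polynomially bounded case, both $O$'s in \eqref{eq:classical} become $\asymp$. Corollary~\ref{cor:PALM} applies this to PALM at global minimizers.
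\item For the proximal point method at a degenerate isolated global minimizer, the remaining length is asymptotically \emph{equal} to the exact modulus, for initial points in a smaller region (Theorem~\ref{thm:one}).
\item For a convex analytic function with a unique, degenerate minimizer, gradient descent with a small constant step attains the KL rate from almost every point of a given sublevel set (Theorem~\ref{thm:ae}).
\end{itemize}
Example~\ref{ex:nongeneric} gives a polynomial for which the answer to \eqref{eq:question} is negative at a nongeneric minimizer. Example~\ref{ex:notae} shows that the last result fails without convexity.

Section~\ref{sec:prelim} gathers background material. Section~\ref{sec:modulus} proves the basic slope estimate and computes the exact modulus. Section~\ref{sec:descent} treats algorithms, and Section~\ref{sec:conclusion} lists some remaining questions.

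\section{Preliminaries}\label{sec:prelim}
\subsection{Elements of o-minimal geometry and variational analysis}

``Definable'' refers to a fixed o-minimal structure on the real field. The structure is \emph{polynomially bounded} if each definable function of one variable is bounded by a power of the variable at infinity. The semialgebraic sets and the globally subanalytic sets form such structures. Since our results are local, they cover analytic functions, after restriction to a closed ball.

\begin{fact}[\cite{vdD,vdDM}]\label{fact:omin}\
\begin{itemize}
\item[(i)] A definable function on an interval is piecewise $C^2$ and monotone, with finitely many pieces. In particular, its one-sided limits exist in $[-\infty,\infty]$, so l'H\^opital's rule can be used in both directions.
\item[(ii)] A definable family of nonempty sets has a definable selection. Each point in the closure of a definable set is the limit of a definable curve in that set.
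\item[(iii)] Let $\gamma_s:D_s\to\Rn$, with $D_s\subseteq\R$, be a definable family. The number of pieces in (i) needed for the coordinates of $\gamma_s$ is bounded independently of $s$. Hence $\int_{D_s}\norm{\gamma_s'}\le C\sup\norm{\gamma_s}$, with $C$ independent of $s$.
\item[(iv)] A definable set contains a dense finite union of relatively open definable $C^2$ manifolds. A definable map on a definable manifold is continuous outside a closed definable subset of smaller dimension.
\item[(v)] Suppose that the structure is polynomially bounded and that $(y,t)\mapsto R_y(t)$ is definable. There are finitely many definable powers $t^\alpha$ such that, for each $y$, either $R_y(t)=0$ for all small $t>0$, or $R_y(t)\sim c(y)t^\alpha$ as $t\downarrow0$ for one of these powers and some $c(y)\ne0$.
\end{itemize}
\end{fact}

If $f$ is definable, so is the graph of $\partial f$. The projection formula of \cite{BDLS07} provides a finite definable stratification of $\dom f$ such that $f$ is smooth on each stratum and the tangential part of every subgradient is the gradient along the stratum. A definable curve lies piecewise in single strata, which gives a chain rule.

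\begin{fact}[\cite{BDLS07}]\label{fact:chain}
Let $f$ and $\gamma:D\to\dom f$ be definable, where $D\subseteq\R$. For all but finitely many $s\in D$,
\[(f\circ\gamma)'(s)=\ip v{\gamma'(s)}\qquad\text{for every }v\in\partial f(\gamma(s)).\]
\end{fact}

The next lemma is a form of the standard link between slopes and error bounds; see \cite{AC17}.

\begin{lemma}\label{lem:decrease}
Let $\psi$ be continuous on $[0,\eta)$ and $C^1$ with $\psi'>0$ on $(0,\eta)$. Let $0\le t<f(x)<\eta$, $0<d\le\dist(x,[f\le t])$ and $\kappa>0$. If $\psi'(f)\,\slope\ge\kappa$ on $\BB xd\cap[t<f\le f(x)]$, then $\psi(f(x))-\psi(t)\ge\kappa d$.
\end{lemma}
\begin{proof}
Otherwise $\psi(f(x))-\psi(t)<\kappa'd'$ for some $\kappa'\in(0,\kappa)$ and $d'\in(0,d)$. Put $\psi=\infty$ on $[\eta,\infty]$, and let $z$ minimize $\psi\circ f+\kappa'\norm{\cdot-x}$ over the compact set of points of $[f\le f(x)]$ within distance $d'$ of $x$. Comparison with $x$ shows that $\norm{z-x}<d'$ and that $z$ is an unconstrained local minimizer. Also $t<f(z)\le f(x)$. For $\kappa''\in(\kappa',\kappa)$, it follows that $z$ is a local minimizer of $f+\kappa''\norm{\cdot-z}/\psi'(f(z))$. The sum rule gives $\psi'(f(z))\,\slope(z)\le\kappa''$, a contradiction.
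\end{proof}

\subsection{The exact modulus and known convergence estimates}

\begin{fact}[\cite{WW}]\label{fact:minimal}
If $\varphi$ is a concave desingularizing function with respect to $U$ and $\eta$, then the corresponding exact modulus satisfies $\tphi\le\varphi$.
\end{fact}

We use a local version of the descent conditions of Attouch, Bolte and Svaiter \cite{ABS13}. For a sequence $(x_k)_{k\ge0}$, write
\[f_k=f(x_k),\qquad d_k=\norm{x_{k+1}-x_k},\qquad \ell_k=\sum_{j\ge k}d_j.\]

\begin{defn}\label{def:descent}
Let $\bar x$ be a local minimizer with value $\mu$, and let $a,b,r>0$. We call $(x_k)$ a \emph{descent sequence at $\bar x$ with parameters $(a,b,r)$} if, whenever $x_k\in\BB{\bar x}r$ and $f_k<\mu+r$,
\begin{equation}\label{eq:H}
\mu\le f_{k+1}\le f_k-ad_k^2\qquad\text{and}\qquad\slope(x_{k+1})\le bd_k.
\end{equation}
\end{defn}

The inequality $\mu\le f_{k+1}$ only excludes a jump to a distant, lower part of the graph. It is automatic at a global minimizer, and for methods whose steps are short near $\bar x$, such as gradient descent with bounded step sizes.

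\begin{fact}[\cite{AB09,FGP15}]\label{fact:rates}
Suppose that $f_k\to\mu$ and that, for all large $k$, \eqref{eq:H} holds and $\slope(x_k)\ge c(f_k-\mu)^\theta$, where $c>0$ and $\theta\in(1/2,1)$. Then $\ell_k=O((f_k-\mu)^{1-\theta})$ and $f_k-\mu=O(k^{-1/(2\theta-1)})$.
\end{fact}

\section{Regular minimizers and their exact modulus}\label{sec:modulus}
\subsection{A slope estimate}

The following lemma compares the slope $\sigma$ of $\psi\circ f$ with the ratio $\omega=\psi(f(x))/\norm x$. Differentiation along curves tending to the origin gives $\sigma\ge\omega$ in the limit. Differentiation along spheres gives much more when $\omega$ is large.

\begin{lemma}\label{lem:key}
Let $f$ be definable with $f(0)=0$, and let $N\subseteq\Rn$ be a linear subspace. Let $\psi$ be definable and $C^1$ on $(0,\eta)$, with $\psi'>0$ and $\psi(0+)=0$. For $\delta\le\eta$, put $X_\delta=N\cap\BB0\delta\cap[0<f<\delta]$, and on $X_\eta$ define
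\[\omega(x)=\frac{\psi(f(x))}{\norm x},\qquad\sigma(x)=\psi'(f(x))\,\slope(x).\]
\begin{itemize}
\item[(i)] If $\lim_{\delta\downarrow0}\inf_{X_\delta}\omega\ge1$, then $\lim_{\delta\downarrow0}\inf_{X_\delta}\sigma\ge1$.
\item[(ii)] For $K>0$, let $\beta(K)=\lim_{\delta\downarrow0}\inf\{\sigma(x):x\in X_\delta,\ \omega(x)=K\}\in[0,\infty]$. Then $\beta(K)\ge K$ and
\begin{equation}\label{eq:key}
\int_0^\infty\frac{dK}{\sqrt{\beta(K)^2-K^2}}<\infty.
\end{equation}
\item[(iii)] For each $\Lambda>1$ there are $K\ge\Lambda$ and $\delta>0$ such that $\sigma\ge\Lambda\omega$ on $X_\delta\cap[K\le\omega\le\Lambda K]$.
\item[(iv)] There is $K_*>1$ with the following property. For each compact interval $J\subset(1,K_*)$ there are $\tau>1$ and $\delta>0$ such that $\sigma\ge\tau\omega$ on $X_\delta\cap[\omega\in J]$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider a definable curve $\gamma$ in $X_\eta$ with $\norm{\gamma(s)}=s$ and $f(\gamma(s))\to0$ as $s\downarrow0$, together with a bounded definable selection $w(s)\in\psi'(f(\gamma(s)))\,\partial f(\gamma(s))$. By Fact~\ref{fact:omin}(i), $w(s)$ converges, and $\gamma'(s)$ and $\gamma(s)/s$ converge to the same unit vector. L'H\^opital's rule and Fact~\ref{fact:chain} give
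\begin{equation}\label{eq:radial}
\lim_{s\downarrow0}\omega(\gamma(s))=\lim_{s\downarrow0}(\psi\circ f\circ\gamma)'(s)=\lim_{s\downarrow0}\ip{w(s)}{\gamma(s)/s}.
\end{equation}

(i) If the conclusion fails, then for some $c<1$ the point $(0,0)$ lies in the closure of $\{(x,f(x)):x\in X_\eta,\ \sigma(x)<c\}$. Select a definable curve in this set tending to $(0,0)$, parametrize it by $\norm x$, and select $w$ with $\norm w<c$. By \eqref{eq:radial}, $\lim\omega(\gamma(s))\le c$, contrary to the hypothesis.

(ii) Let $\beta_s(K)=\inf\{\sigma(x):x\in X_\eta,\ \norm x=s,\ \omega(x)=K\}$. On the set in question, $f=\psi^{-1}(Ks)$. Therefore $\beta_s(K)\to\beta(K)$ as $s\downarrow0$. For $K\in D_s:=[\beta_s<\infty]$, choose, definably in $(K,s)$, a point $\gamma=\gamma(K,s)$ of that set and a vector $w=w(K,s)\in\psi'(f(\gamma))\,\partial f(\gamma)$ such that
\[\beta_s(K)\le\norm w\le\beta_s(K)+s.\]
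Let $w^\perp$ be the component of $w$ orthogonal to $\gamma$.

First fix $K$ with $\beta(K)<\infty$. Then $K\in D_s$ for small $s$, and $\norm w\to\beta(K)$. By \eqref{eq:radial}, $\ip w{\gamma/s}\to K$. Hence $\beta(K)\ge K$ and
\begin{equation}\label{eq:perp}
\norm{w^\perp(K,s)}\to\sqrt{\beta(K)^2-K^2}\qquad(s\downarrow0).
\end{equation}

Now fix $s$, and differentiate the identities $\norm{\gamma}=s$ and $\psi(f(\gamma))=Ks$ with respect to $K$. By Fact~\ref{fact:chain}, for all but finitely many $K\in D_s$,
\[s=\ip w{\partial_K\gamma}=\ip{w^\perp}{\partial_K\gamma}.\]
Fact~\ref{fact:omin}(iii) yields a constant $C$, independent of $s$, such that
\[\int_{D_s}\frac{dK}{\norm{w^\perp(K,s)}}\le\frac1s\int_{D_s}\norm{\partial_K\gamma(K,s)}\,dK\le C.\]
Fatou's lemma and \eqref{eq:perp} prove \eqref{eq:key}, whose integrand is zero where $\beta=\infty$.

(iii) Since $\beta$ is definable, $\beta(K)/K$ has a limit as $K\to\infty$. By \eqref{eq:key} the limit is infinite. For large $K$ we may therefore choose $\delta(K)>0$ definably so that $\sigma\ge\Lambda K$ on $X_{\delta(K)}\cap[\omega=K]$. The function $\delta(\cdot)$ is eventually continuous, so it has a positive minimum on $[K,\Lambda K]$ when $K$ is large.

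(iv) By \eqref{eq:key}, the definable set $\{K:\beta(K)=K\}$ has measure zero, so it is finite. Thus, on some interval $(1,K_*)$, the function $\tau(K)=\min\{2,(1+\beta(K)/K)/2\}$ satisfies $1<\tau(K)<\beta(K)/K$. Choose $\delta(K)>0$ definably so that $\sigma\ge\tau(K)K$ on $X_{\delta(K)}\cap[\omega=K]$. Decrease $K_*$ so that $\tau(\cdot)$ and $\delta(\cdot)$ are continuous on $(1,K_*)$, and take their minima over $J$.
\end{proof}

\subsection{The normal radius and regular minimizers}

Let $f$ be definable and let $\bar x\in\dom f$ be a local minimizer. Put
\[\mu=f(\bar x),\qquad S=[f\le\mu],\qquad\cU_\delta=\BB{\bar x}\delta\cap[0<f-\mu<\delta].\]
Near $\bar x$, the closed set $S$ consists of local minimizers with value $\mu$. Suppose that $S$ is a $C^2$ manifold near $\bar x$, with normal space $N$ at $\bar x$. This includes strict local minimizers, for which $N=\Rn$. For small $\varepsilon_0>0$, we have $\dist(\bar x+v,S)=\norm v$ whenever $v\in N$ and $\norm v\le\varepsilon_0$.

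\begin{defn}
The \emph{normal radius} of $f$ at $\bar x$ is
\[R(t)=\max\{\norm v:v\in N,\ \norm v\le\varepsilon_0,\ f(\bar x+v)\le\mu+t\},\qquad t\ge0.\]
We call $\bar x$ \emph{degenerate} if $R(t)/\sqrt t\to\infty$ as $t\downarrow0$.
\end{defn}

Lower semicontinuity implies that the maximum is attained, that $R(t)\to R(0)=0$ as $t\downarrow0$, and that the germ of $R$ at $0$ does not depend on $\varepsilon_0$. As $R$ is definable and nondecreasing, either it vanishes near $0$, or it is positive and $C^2$ with $R'>0$ for small $t>0$. In the second case we define, on $\cU_\delta$ for small $\delta$,
\begin{equation}\label{eq:omega}
\omega(x)=\frac{R(f(x)-\mu)}{\dist(x,S)},\qquad\sigma(x)=R'(f(x)-\mu)\,\slope(x).
\end{equation}

\begin{defn}\label{def:regular}
A local minimizer $\bar x$ near which $S$ is a $C^2$ manifold is \emph{regular} if either $\cU_\delta=\emptyset$ for some $\delta>0$, or $R(t)>0$ for $t>0$ and the following holds. For every $\Lambda>1$ there are $K\ge\Lambda$ and $\delta>0$ such that, on $\cU_\delta$,
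\begin{equation}\label{eq:regular}
\min\{\omega,\sigma\}\ge1-\frac1\Lambda,\qquad\text{and}\qquad K\le\omega\le\Lambda K\ \Longrightarrow\ \sigma\ge\Lambda\omega.
\end{equation}
\end{defn}

\begin{proposition}\label{prop:regular}
Let $f$ be definable.
\begin{itemize}
\item[(i)] Every strict local minimizer is regular.
\item[(ii)] Suppose that the structure is polynomially bounded. For each $\mu\in\R$, the set of local minimizers with value $\mu$ has a dense, relatively open, definable subset consisting of regular minimizers.
\end{itemize}
\end{proposition}
\begin{proof}
We may assume that $\mu=0$.

(i) Near $\bar x$ we have $\dist(x,S)=\norm{x-\bar x}\le R(f(x))$. If $R$ vanishes near $0$, then $\cU_\delta$ is empty for small $\delta$. Otherwise $\omega\ge1$, and parts (i) and (iii) of Lemma~\ref{lem:key} apply with $\psi=R$ and $N=\Rn$.

(ii) The local minimizers with value $0$ form a definable, relatively open subset of $S$. By Fact~\ref{fact:omin}(iv), it suffices to treat a definable $C^2$ manifold $M$ of such minimizers that is relatively open in $S$. For $y\in M$, let $N_y$ be the normal space and $R_y$ the normal radius, with $\varepsilon_0(y)$ chosen definably. Put
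\[X_\delta(y)=(y+N_y)\cap\BB y\delta\cap[0<f<\delta].\]
If $x$ tends to $\bar x\in M$, its nearest point $y=y(x)$ in $S$ tends to $\bar x$, and $x\in y+N_y$. Using Fact~\ref{fact:omin}(iv) and (v), we remove a nowhere dense set and split $M$ into finitely many relatively open pieces. This leaves two cases.

\textbf{Case 1:} Each $R_y$ vanishes near $0$. Choose $\delta(y)>0$ definably with $X_{\delta(y)}(y)=\emptyset$. At every continuity point $\bar x$ of $\delta(\cdot)$, the set $\cU_\delta$ is empty for small $\delta$.

\textbf{Case 2:} $R_y(t)\sim\psi_y(t):=c(y)t^\alpha$, with fixed $\alpha>0$ and a continuous, positive, definable function $c$. On $X_\delta(y)$ define
\[\omega_y(x)=\frac{\psi_y(f(x))}{\norm{x-y}},\qquad\sigma_y(x)=\psi_y'(f(x))\,\slope(x).\]
Since $\norm{x-y}\le R_y(f(x))$ there when $\delta$ is small, the hypothesis of Lemma~\ref{lem:key}(i) holds. That lemma gives, for each $(y,\Lambda)\in M\times(1,\infty)$, numbers $K(y,\Lambda)\ge\Lambda$ and $\delta(y,\Lambda)>0$ such that $\omega_y$ and $\sigma_y$ satisfy \eqref{eq:regular} on $X_{\delta(y,\Lambda)}(y)$. Choose them definably. They are continuous outside a definable set $Z$ of dimension at most $\dim M$. The set of $y$ over which $Z$ has an infinite fiber has dimension less than $\dim M$. Remove its closure from $M$.

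Let $\bar x$ be a remaining point and let $\Lambda>1$. Pick $\Lambda'\ge4\Lambda$ with $(\bar x,\Lambda')\notin Z$, and put $K'=K(\bar x,\Lambda')$. Let $x\to\bar x$ with $f(x)\downarrow0$, and let $y=y(x)$. Then eventually $x\in X_{\delta(y,\Lambda')}(y)$, and $K(y,\Lambda')\to K'$. Moreover $c(y)\to c(\bar x)$, $R\sim\psi_{\bar x}$ and $R'\sim\psi_{\bar x}'$. Hence $\omega(x)$ and $\sigma(x)$ differ from $\omega_y(x)$ and $\sigma_y(x)$ by factors tending to one. It follows that \eqref{eq:regular} holds for $\Lambda$, with $K=2K'$ and $\delta$ small.
\end{proof}

\subsection{A formula for the exact modulus}

The condition $R(t)/t\to\infty$ below says that the growth of $f$ in the normal directions is not sharp. It holds at every degenerate minimizer.

\begin{theorem}\label{thm:formula}
Let $\bar x$ be a regular minimizer of a definable function $f$, and suppose that $R(t)/t\to\infty$ as $t\downarrow0$. For each $\varepsilon>0$ there is $\delta>0$ such that the exact modulus with respect to any neighborhood $U\subseteq\BB{\bar x}\delta$ and any $\eta\le\delta$ satisfies
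\begin{equation}\label{eq:formula}
R(t)\le\tphi(t)\le(1+\varepsilon)R(t)\qquad\text{for all small }t.
\end{equation}
If $\bar x$ is a strict local minimizer, then $\tphi(t)\sim R(t)$ for each such $U$ and $\eta$.
\end{theorem}
\begin{proof}
Take $\mu=0$. Since $R'(t)\to\infty$ as $t\downarrow0$, the definable function $R'$ is decreasing near $0$. By \eqref{eq:regular}, $\sigma\ge1/(1+\varepsilon)$ on $\cU_\delta$ for small $\delta$. Thus $h\le(1+\varepsilon)R'$, which gives the upper bound.

Shrinking $U$ can only decrease $\tphi$, so for the lower bound we may take $U$ to be a ball. Then $h$ is definable, and $\tphi$ is $C^1$ with derivative $h$ for small positive arguments. For small $t$, let $x=\bar x+v$, where $v$ attains the maximum defining $R(t)$. Then $0<f(x)\le t$, $\dist(x,S)=R(t)$ and $\BB x{R(t)}\subseteq U$. For $\nu>0$, apply Lemma~\ref{lem:decrease} at level $0$ with $\psi(s)=\tphi(s)+\nu s$ and $\kappa=1$. This gives $\tphi(t)+\nu t\ge R(t)$. Now let $\nu\downarrow0$.

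Finally, let $\bar x$ be strict and $\delta\le\varepsilon_0$. The sets $U\cap[f<\eta']$ shrink to $\bar x$ as $\eta'\downarrow0$. Given $\varepsilon'>0$, we can therefore choose $\eta'<\eta$ so that $h(s)\le\max\{(1+\varepsilon')R'(s),h(\eta')\}$ for $s<\eta'$. The first term dominates for small $s$, so $\limsup_{t\downarrow0}\tphi(t)/R(t)\le1+\varepsilon'$.
\end{proof}

\begin{remark}\label{rem:exponent}
(i) A regular minimizer is degenerate if and only if no multiple of $\sqrt t$ is desingularizing there. One direction follows from \eqref{eq:formula} and Fact~\ref{fact:minimal}. For the other, $R=O(\sqrt t)$ implies $R'=O(1/\sqrt t)$, and \eqref{eq:regular} applies. In a polynomially bounded structure, degeneracy thus means that the KL exponent $\theta$ lies in $(1/2,1)$, and then $R(t)\sim ct^{1-\theta}$.

(ii) Theorem~\ref{thm:formula} gives a comparison rule that needs no subdifferential calculus. Let $f_1\le f_2$ be definable, with the same value at a common strict local minimizer where neither grows sharply. Their normal radii satisfy $R_2\le R_1$, so their exact moduli for small $U$ and $\eta$ satisfy $\limsup_{t\downarrow0}\tphi_2(t)/\tphi_1(t)\le1$.
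\end{remark}

We illustrate the formula on a model with a continuum of minimizers. The quartic behavior of this model is well known; see \cite{JO26,XDD24}. The formula also supplies the constant.

\begin{example}\label{ex:factorization}
Let $A\in\R^{n\times n}$ be positive semidefinite of rank $r<p\le n$, and let $f(X)=\norm{XX^T-A}_F^2$ for $X\in\R^{n\times p}$. Then every global minimizer is regular, and
\[R(t)\sim\big((p-r)t\big)^{1/4}.\]
\end{example}
\begin{proof}
The global minimizers form one orbit of the orthogonal group, which acts on the right by isometries preserving $f$. One of them is regular by Proposition~\ref{prop:regular}(ii), so all are. In suitable orthonormal coordinates, $\bar X=\operatorname{diag}(D,0)$ with $D$ a positive diagonal $r\times r$ matrix. The points of $\bar X+N$ are
\[X=\begin{pmatrix}D+E&0\\B&Z\end{pmatrix}\qquad\text{with $DE$ symmetric}.\]
The blocks of $XX^T-A$ are $ED+DE^T+EE^T$, $B(D+E)^T$ and its transpose, and $BB^T+ZZ^T$. The map $E\mapsto ED+DE^T$ is injective on the admissible $E$. Hence, near $\bar X$, the inequality $f(X)\le t$ implies $E,B=O(\sqrt t)$ and
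\[\norm Z_F^4\le(p-r)\norm{ZZ^T}_F^2\le(p-r)t.\]
Equality is reached with $E=0$, $B=0$ and a matrix $Z$ whose columns are orthogonal and of equal length.
\end{proof}

\section{Descent methods and the PALM algorithm revisited}\label{sec:descent}
\subsection{Two-sided estimates for descent sequences}

Let $\bar x$ be a degenerate regular minimizer. For $Q>1$ and small $\delta>0$, define
\[\cV_{Q,\delta}=\big\{x\in\cU_\delta:R(f(x)-\mu)<Q\dist(x,S)\big\}.\]
For small $t>0$, this set contains the points at which $R(t)$ is attained. It is therefore nonempty and has $\bar x$ in its closure. It is relatively open in $\dom f$ if $f$ is continuous on its domain, and open if $f$ is finite and continuous near $\bar x$.

Let $m=R^{-1}$ near $0$. We compare descent sequences with the scalar gradient flow
\begin{equation}\label{eq:ode}
\dot\xi=-m'(\xi),\qquad\xi(0)=R(f_0-\mu).
\end{equation}
Since $m'(s)=o(s)$, the solution is positive and tends to zero more slowly than any exponential. Scalar models of this kind are known to give upper bounds \cite{BBJ15,BNPS17}. The lower bounds are the new part of the next theorem.

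\begin{theorem}\label{thm:main}
Let $\bar x$ be a degenerate regular minimizer of a definable function $f$. Given $a,b,r>0$ and $Q>1$, there are $\delta>0$ and $C\ge1$ such that every descent sequence at $\bar x$ with parameters $(a,b,r)$ and $x_0\in\cV_{Q,\delta}$ converges to a point $x_\infty\in S$ and has the following properties, where $g_k=R(f_k-\mu)$.
\begin{itemize}
\item[(i)] For all $k\ge0$,
\[C^{-1}g_k\le\dist(x_k,S)\le\norm{x_k-x_\infty}\le\ell_k\le Cg_k.\]
\item[(ii)] For all $k\ge0$, with $\xi$ given by \eqref{eq:ode},
\[C^{-1}\xi(Ck)\le g_k\le\xi(k/C).\]
\item[(iii)] If the structure is polynomially bounded and $\theta$ is the KL exponent at $\bar x$, then, as $k\to\infty$,
\begin{equation}\label{eq:exact}
f_k-\mu\asymp k^{-\frac1{2\theta-1}},\qquad\norm{x_k-x_\infty}\asymp\ell_k\asymp k^{-\frac{1-\theta}{2\theta-1}}.
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
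Take $\mu=0$, and write $\rho_k=\dist(x_k,S)$, $\omega_k=\omega(x_k)=g_k/\rho_k$ and $\sigma_k=\sigma(x_k)$. Apply Definition~\ref{def:regular} with $\Lambda=\max\{2,Q,4b/a\}$. We obtain $K\ge\Lambda$ and $\delta_1\le r$ such that, on $\cU_{\delta_1}$,
\begin{equation}\label{eq:barrier}
\omega\ge\tfrac12,\qquad\sigma\ge\tfrac12,\qquad K\le\omega\le2K\ \Longrightarrow\ \sigma\ge4bK/a.
\end{equation}
Degeneracy gives $m(s)=o(s^2)$, hence $m''(s)\to0$. After decreasing $\delta_1$, we may assume that $R$ is concave on $[0,\delta_1)$, that $m$ is $C^2$ with $m'>0$ and $0\le m''\le1$ on $(0,R(\delta_1))$, and that $\sqrt{t/a}\le R(t)/(8K)$ for $t<\delta_1$. By \eqref{eq:H},
\begin{equation}\label{eq:short}
d_k\le\sqrt{f_k/a}\le\frac{g_k}{8K}\qquad\text{whenever }x_k\in\cU_{\delta_1}.
\end{equation}
Choose $\delta>0$ with $\delta+(1+2b/a)R(\delta)<\delta_1$.

\textbf{Step 1: The length of a segment of the sequence.} This step is the usual KL computation. Suppose that $i<j$, that $x_i,\dots,x_{j-1}\in\cU_{\delta_1}$, and that $\sigma_k\ge\kappa>0$ for $i<k<j$. For such $k$, \eqref{eq:H} gives $bd_{k-1}R'(f_k)\ge\kappa$. By concavity,
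\[g_k-g_{k+1}\ge R'(f_k)\,ad_k^2\ge\frac{a\kappa}b\,\frac{d_k^2}{d_{k-1}}\ge\frac{a\kappa}b\,(2d_k-d_{k-1}).\]
Summing over $i<k<j$ and using \eqref{eq:short}, we get
\begin{equation}\label{eq:segment}
\sum_{k=i}^{j-1}d_k\le2d_i+\frac b{a\kappa}\,g_i\le\Big(\frac1{4K}+\frac b{a\kappa}\Big)g_i.
\end{equation}

\textbf{Step 2: The ratio $\omega_k$ stays bounded.} We claim that
\begin{equation}\label{eq:trap}
x_k\in\cU_{\delta_1}\quad\text{and}\quad\omega_k\le2K\qquad\text{for all }k\ge0.
\end{equation}
This holds for $k=0$, since $\omega_0<Q\le K$. Assume that it holds for all $k<j$, and let $i$ be the largest index below $j$ with $\omega_i\le K$. For $i<k<j$ we have $K<\omega_k\le2K$. By \eqref{eq:barrier}, inequality \eqref{eq:segment} applies with $\kappa=4bK/a$. Consequently,
\[\rho_j\ge\rho_i-\sum_{k=i}^{j-1}d_k\ge\frac{g_i}K-\frac{g_i}{2K}=\frac{g_i}{2K}.\]
In particular, $x_j\notin S$, so $0<f_j<\delta_1$, and $g_j\le g_i\le2K\rho_j$. Applying \eqref{eq:segment} from index $0$ with $\kappa=1/2$ gives $\norm{x_j-x_0}\le(1+2b/a)g_0$. By the choice of $\delta$, we have $x_j\in\cU_{\delta_1}$. This proves \eqref{eq:trap}.

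\textbf{Step 3: Proof of (i).} By \eqref{eq:segment} with $\kappa=1/2$, we have $\ell_k\le(1+2b/a)g_k$, so the sequence converges. Since $R'(f_k)\ge1/(2bd_{k-1})\to\infty$, we have $f_k\to0$, and the limit belongs to $S$ by lower semicontinuity. The bound $\rho_k\ge g_k/(2K)$ is \eqref{eq:trap}.

\textbf{Step 4: The upper bound in (ii).} Let $T(s)=\int_s^{g_0}du/m'(u)$, so that $T$ is the inverse function of $\xi$. Put $p=m'(g_{k+1})=1/R'(f_{k+1})$ and $c=a/(4b^2)$. From $\sigma_{k+1}\ge1/2$ and \eqref{eq:H} we obtain $f_k-f_{k+1}\ge cp^2$. As $m''\le1$, we also have $m'(u)^2\le p^2+2(m(u)-f_{k+1})$ for $g_{k+1}\le u\le g_k$. The substitution $v=m(u)-f_{k+1}$ yields
\[T(g_{k+1})-T(g_k)\ge\int_0^{cp^2}\frac{dv}{p^2+2v}=\tfrac12\log(1+2c).\]
Thus $g_k\le\xi\big(\tfrac k2\log(1+2c)\big)$.

\textbf{Step 5: The lower bound in (ii).} For $u\in(0,g_0]$, let $k(u)=\min\{k:g_k\le u\}$, and put $q=1/(16K)$. We first check that $\rho_{k(u)}\ge4qu$. If $k(u)=0$, then $u=g_0$ and this follows from \eqref{eq:trap}. Otherwise, with $k=k(u)-1$, inequalities \eqref{eq:short} and \eqref{eq:trap} give
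\[\rho_{k+1}\ge\rho_k-d_k\ge\frac{g_k}{4K}\ge4qu.\]
On the other hand, $\rho_{k(qu)}\le2qu$ because $\omega\ge1/2$. Between the indices $k(u)$ and $k(qu)$, the sequence therefore travels at least $2qu$, while the sum of its squared steps is at most $m(u)/a\le um'(u)/a$. The Cauchy--Schwarz inequality gives
\[k(qu)-k(u)\ge\frac{4aq^2u}{m'(u)}.\]
For $u\le qg_0$, monotonicity of $m'$ gives $T(u)-T(u/q)\le u/(qm'(u))$. Summing over $u=qg_0,\dots,q^jg_0$, we find
\[k(q^{j+1}g_0)\ge4aq^3\,T(q^jg_0)\qquad(j\ge0).\]
If $q^{j+2}g_0<g_k\le q^{j+1}g_0$ with $j\ge0$, then $k\ge4aq^3T(q^jg_0)$, and so
\[g_k\ge q^2\,\xi\big(k/(4aq^3)\big).\]
The same inequality is trivial if $g_k>qg_0$. This completes the proof of (ii).

Finally, in the polynomially bounded case, Remark~\ref{rem:exponent} gives $R(t)\asymp t^{1-\theta}$ and $m'(s)\asymp s^{\theta/(1-\theta)}$. Hence $\xi(t)\asymp t^{-(1-\theta)/(2\theta-1)}$ as $t\to\infty$, and (iii) follows from (i) and (ii).
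\end{proof}

\begin{remark}
The region $\cV_{Q,\delta}$ depends on the algorithm only through $\delta$. Any finite collection of methods satisfying Definition~\ref{def:descent} is therefore slow on a common region. To improve on the KL rate there, a method must violate \eqref{eq:H} with fixed parameters, for example by using unbounded step sizes.
\end{remark}

\subsection{The length of PALM iterates}

Consider $\Psi(x,y)=f_1(x)+f_2(y)+F(x,y)$, where $f_1$ and $f_2$ are proper, lsc and bounded below, and $F$ is $C^1$. As in \cite{BST14}, assume that $\nabla F$ is Lipschitz on bounded sets, and that $\nabla_xF(\cdot,y)$ and $\nabla_yF(x,\cdot)$ are Lipschitz with constants $L_1(y)$ and $L_2(x)$. Fix $\gamma_1,\gamma_2>1$. PALM generates $z_k=(x_k,y_k)$ by
\begin{align*}
x_{k+1}&\in\argmin_x\Big\{f_1(x)+\ip{\nabla_xF(x_k,y_k)}x+\tfrac12\gamma_1L_1(y_k)\norm{x-x_k}^2\Big\},\\
y_{k+1}&\in\argmin_y\Big\{f_2(y)+\ip{\nabla_yF(x_{k+1},y_k)}y+\tfrac12\gamma_2L_2(x_{k+1})\norm{y-y_k}^2\Big\}.
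\end{align*}
We assume that the values of $L_1$ and $L_2$ used by the algorithm lie in a fixed interval $[\lambda^-,\lambda^+]\subset(0,\infty)$.

\begin{corollary}\label{cor:PALM}
Suppose in addition that $\Psi$ is definable, and let $\bar z$ be a degenerate regular global minimizer. Let $\tphi$ be the exact modulus at $\bar z$ with respect to sufficiently small $U$ and $\eta$. There are $\delta,C>0$ such that every PALM sequence starting in $\cV_{2,\delta}$ converges to a global minimizer and satisfies, for all $k\ge0$,
\[C^{-1}\,\tphi\big(\Psi(z_k)-\Psi(\bar z)\big)\le\sum_{j\ge k}\norm{z_{j+1}-z_j}\le C\,\tphi\big(\Psi(z_k)-\Psi(\bar z)\big).\]
If $\Psi$ is semialgebraic, these sequences have the rates \eqref{eq:exact}.
\end{corollary}
\begin{proof}
By \cite[Lemma 3]{BST14}, the decrease condition in \eqref{eq:H} holds with $a=\lambda^-\min_i(\gamma_i-1)/2$. Take $r=1$. As $\bar z$ is a global minimizer, each step covered by Definition~\ref{def:descent} has length at most $a^{-1/2}$, so both of its endpoints lie in a fixed product of balls. Let $M$ be a Lipschitz constant of $\nabla F$ on that set. The one-step estimate of \cite[Lemma 4]{BST14} gives the relative error condition with $b=2M+3\lambda^+\max_i\gamma_i$. Now apply Theorems~\ref{thm:formula} and~\ref{thm:main}.
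\end{proof}

Thus, at such minimizers, no analysis of PALM can replace the exact modulus in the length bound of \cite{WW} by a function of smaller order.

\subsection{Attainment with constant one}

The constants in Theorem~\ref{thm:main} depend on the method. For the proximal point method, the exact modulus is attained with no loss at all.

\begin{theorem}\label{thm:one}
Let $\bar x$ be a degenerate isolated global minimizer of a definable function $f$, and let $\lambda>0$. Let $\tphi$ be the exact modulus with respect to sufficiently small $U$ and $\eta$. There are $Q>1$ and $\delta>0$ such that every sequence with $x_0\in\cV_{Q,\delta}$ and
\[x_{k+1}\in\argmin_x\Big\{f(x)+\frac1{2\lambda}\norm{x-x_k}^2\Big\}\]
converges to $\bar x$ and satisfies $\ell_k\sim\norm{x_k-\bar x}\sim\tphi(f_k-\mu)$ as $k\to\infty$.
\end{theorem}
\begin{proof}
Take $\bar x=0$ and $\mu=0$, and keep the notation $g_k$, $\omega_k$. Let $K_*$ be given by Lemma~\ref{lem:key}(iv) for $\psi=R$ and $N=\Rn$, and fix $1<Q<Q'<K_*$. The sequence satisfies \eqref{eq:H} with $a=1/(2\lambda)$ and $b=1/\lambda$. By Theorem~\ref{thm:main} and its proof, for small $\delta$ we have $x_k\to0$, $f_k>0$, $d_k>0$ and $1\le\omega_k\le C$. The quantities $f_k$, $\norm{x_k}$ and
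\[\varepsilon_k:=\frac{d_k}{\norm{x_k}}\le\frac{C\sqrt{2\lambda f_k}}{R(f_k)}\]
tend to zero as $k\to\infty$, and they are uniformly small when $\delta$ is small.

The definition of $x_{k+1}$ implies that $d_k=\dist(x_k,[f\le f_{k+1}])$. Lemma~\ref{lem:decrease} and \eqref{eq:regular} therefore give $d_k\le(1+o(1))(g_k-g_{k+1})$, whence
\[g_k/\omega_k=\norm{x_k}\le\ell_k\le(1+o(1))g_k.\]
Since $\tphi\sim R$, it remains to prove that $\omega_k\to1$. At every step,
\begin{equation}\label{eq:up}
\omega_{k+1}\le\omega_k/(1-\varepsilon_k).
\end{equation}
We claim that for each compact interval $J\subset(1,K_*)$ there is $\tau>1$ such that, when $f_k$ is small enough,
\begin{equation}\label{eq:down}
\omega_k\in J\ \Longrightarrow\ \omega_{k+1}\le\omega_k\,(g_{k+1}/g_k)^{1-1/\tau}.
\end{equation}

Apply Lemma~\ref{lem:key}(iv) to a slightly larger interval. We can then choose $\tau>1$ and $\delta'>0$ so that $\sigma\ge\tau^3\omega$ at the points of $\cU_{\delta'}$ where $\tau^{-2}\min J\le\omega\le\tau\max J$. Let $\omega_k\in J$, with $f_k$ small. We first show that
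\begin{equation}\label{eq:gain}
1-g_{k+1}/g_k\ge\tau\varepsilon_k.
\end{equation}
If $g_{k+1}\le g_k/\tau$, this holds because $\varepsilon_k$ is small. Otherwise, every $z\in\BB{x_k}{d_k}\cap[f_{k+1}<f\le f_k]$ lies in $\cU_{\delta'}$ and satisfies $\tau^{-2}\omega_k\le\omega(z)\le\tau\omega_k$. Hence $\sigma(z)\ge\tau\omega_k$. Lemma~\ref{lem:decrease} gives $g_k-g_{k+1}\ge\tau\omega_kd_k$, which is \eqref{eq:gain}. By Bernoulli's inequality,
\[\frac{\norm{x_{k+1}}}{\norm{x_k}}\ge1-\varepsilon_k\ge1-\frac1\tau\Big(1-\frac{g_{k+1}}{g_k}\Big)\ge\Big(\frac{g_{k+1}}{g_k}\Big)^{1/\tau},\]
and \eqref{eq:down} follows.

For small $\delta$, inequalities \eqref{eq:up} and \eqref{eq:down} with $J=[Q,Q']$ show by induction that $\omega_k\le Q'$ for all $k$. Now let $1<K<K'<Q'$ and take $J=[K,Q']$. Since $g_k\to0$, \eqref{eq:down} prevents $\omega_k$ from remaining in $J$ forever. So $\omega_k<K$ for infinitely many $k$. After a sufficiently late such index, \eqref{eq:up} and \eqref{eq:down} keep $\omega_k\le K'$. As $K'>1$ can be taken arbitrarily close to $1$, we conclude that $\omega_k\to1$.
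\end{proof}

\subsection{Almost every initial point}

For convex analytic functions, almost every gradient descent sequence eventually enters one of the regions $\cV_{Q,\delta}$.

\begin{theorem}\label{thm:ae}
Let $f:\Rn\to\R$ be convex and real analytic, with a unique minimizer $\bar x$ whose KL exponent satisfies $\theta>1/2$. Let $\Omega$ be a sublevel set of $f$, let $L>0$ bound $\norm{\nabla^2f}$ on $\Omega$, and let $0<\lambda<1/L$. For Lebesgue almost every $x_0\in\Omega$, the sequence $x_{k+1}=x_k-\lambda\nabla f(x_k)$ satisfies \eqref{eq:exact}.
\end{theorem}
\begin{proof}
Take $\bar x=0$ and $\mu=0$. The letters $c$ and $C$ denote positive constants that may change. The set $\Omega$ is compact and convex. By the descent lemma, $G=\mathrm{Id}-\lambda\nabla f$ maps $\Omega$ into itself, and its orbits satisfy \eqref{eq:H} with $a=1/(2\lambda)$ and $b=2/\lambda$. They converge to the only stationary point, $0$. Also $\norm{G(x)-G(x')}\ge(1-\lambda L)\norm{x-x'}$ on $\Omega$. Hence preimages of null sets under $G|_\Omega$ are null, and $x_k\ne0$ if $x_0\ne0$.

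If $x_0\ne0$ and $\liminf\omega(x_k)<\infty$, then Theorem~\ref{thm:main} applies to a tail of the sequence, with $Q$ large. It suffices to show that the set $E$ of nonzero initial points with $\omega(x_k)\to\infty$ is null.

\textbf{Step 1: Estimates near the minimizer.} These are familiar for convex functions of finite type; compare \cite{BNW88}. Since $f(x)\ge c\norm x^{1/(1-\theta)}$ near $0$, the vanishing orders of the functions $s\mapsto f(sv)$, $\norm v=1$, have a finite maximum $p$. Equivalence of norms on polynomials of degree at most $p$ gives, for smooth $\phi$,
\begin{equation}\label{eq:markov}
\sum_{j=0}^p|\phi^{(j)}(0)|s^j\le C\Big(\max_{[0,s]}|\phi|+s^{p+1}\max_{[0,s]}|\phi^{(p+1)}|\Big).
\end{equation}
Apply this to the nondecreasing function $\phi(s)=f(sv)$. By compactness of the sphere, the left side is at least $cs^p$ for $s\le1$. Together with Taylor's formula, this yields
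\begin{equation}\label{eq:type}
f(sv)\asymp\sum_{j=0}^p|\partial_v^jf(0)|s^j,
\end{equation}
uniformly for unit $v$ and small $s>0$. In particular $R(t)\asymp t^{1/p}$, so $p=1/(1-\theta)>2$.

By \eqref{eq:type}, $f(\pm2x)\le Cf(x)$ near $0$. Convexity then gives $f(x\pm y)\le C(f(x)+f(y))$. Thus $V=\{v:f(sv)=O(|s|^p)\}$ is a nonzero subspace. Using \eqref{eq:type} and compactness again, we have near $0$
\[f(y)\le C\norm y^p\quad(y\in V),\qquad f(z)\ge c\norm z^{p-1}\quad(z\in V^\perp).\]
Fix a unit vector $e\in V$. For $x$ near $0$, we have $f(x+se)\le Cf(x)$ when $0\le s\le f(x)^{1/p}$. Inequality \eqref{eq:markov} gives
\begin{equation}\label{eq:hess}
\ip{\nabla^2f(x)e}e\le Cf(x)^{1-2/p}.
\end{equation}

\textbf{Step 2: Sequences starting in $E$ are fast.} Let $x_0\in E$, so that $\norm{x_k}^p=o(f_k)$. Write $x_k=y_k+z_k$ with $y_k\in V$ and $z_k\in V^\perp$. For large $k$,
\[f(y_k)\le f_k/2,\qquad\norm{z_k}^{p-1}\le Cf(x_k-y_k)\le Cf_k.\]
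Convexity gives $f_k/2\le\norm{\nabla f(x_k)}\norm{z_k}$. Therefore
\[f_k-f_{k+1}\ge\tfrac\lambda2\norm{\nabla f(x_k)}^2\ge cf_k^{2-2/(p-1)}.\]
With $\nu=2/(p-1)-2/p\in(0,1)$, it follows that $f_k^{1-2/p}\le C\int_{f_{k+1}}^{f_k}t^{\nu-1}\,dt$. Hence $\sum_kf_k^{1-2/p}<\infty$. Consequently, for each $\varepsilon>0$, the orbit of $x_0$ enters the set
\[E_\varepsilon=\Big\{x\in\Omega:\sum_{k\ge0}f(G^k(x))^{1-2/p}\le\varepsilon\Big\}.\]

\textbf{Step 3: $E_\varepsilon$ is null for small $\varepsilon$.} Let $x,x'\in E_\varepsilon$ and $u_k=G^k(x)-G^k(x')$. Then $u_k\to0$ and $u_{k+1}=u_k-\lambda H_ku_k$, where $H_k$ is the average of $\nabla^2f$ over the segment joining the two iterates. Since $0\preceq\lambda H_k\preceq\mathrm{Id}$,
\[\sum_k\lambda\ip{H_ku_k}{u_k}\le\sum_k\big(\norm{u_k}^2-\norm{u_{k+1}}^2\big)=\norm{u_0}^2.\]
By \eqref{eq:hess} and convexity of $f$, we have $\sum_k\lambda\ip{H_ke}e\le C\varepsilon\le1/4$ when $\varepsilon$ is small. The Cauchy--Schwarz inequality now gives
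\[|\ip{u_0}e|=\Big|\sum_k\lambda\ip{H_ku_k}e\Big|\le\tfrac12\norm{u_0}.\]
Thus $E_\varepsilon$ lies in a Lipschitz graph over $e^\perp$ and is null. So is $E\subseteq\bigcup_j(G|_\Omega)^{-j}(E_\varepsilon)$.
\end{proof}

\subsection{Necessity of the assumptions}

At a nongeneric minimizer, the exact modulus can overestimate the error of every descent sequence.

\begin{example}\label{ex:nongeneric}
Let
\[f(x,y)=\int_0^ys\big((s-x^4)^2+x^{10}\big)\,ds=\tfrac14y^4-\tfrac23x^4y^3+\tfrac12(x^8+x^{10})y^2.\]
The set of global minimizers is the $x$-axis. At the origin, $R(t)=(4t)^{1/4}$ while the KL exponent is $7/8$, so \eqref{eq:classical} gives $f_k=O(k^{-4/3})$. However, every sequence that satisfies \eqref{eq:H} with $\mu=0$ and converges to a minimizer near the origin has $f_k=O(k^{-2})$ and $\ell_k=O(f_k^{1/4})$.
\end{example}
\begin{proof}
The quadratic form $\frac14y^2-\frac23uy+\frac12u^2$ is positive definite. Hence $f>0$ off the $x$-axis, and $f\asymp y^2(y^2+x^8)$ near the origin. Let $H=\{(x,y):|y-x^4|<x^4/2\}$. Near the origin and outside $H$,
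\[|\partial_yf|\ge c|y|(y^2+x^8)\ge c'f^{3/4}.\]
On $H$ we have $f\asymp x^{16}$ and $|\partial_yf|\ge x^{14}/2$. On the curve $y=x^4$ we have $\norm{\nabla f}\asymp x^{14}$. So the KL exponent is $7/8$, and the inequality holds with this exponent.

A sequence converging to a minimizer other than the origin eventually avoids $H$. If it converges to the origin, Fact~\ref{fact:rates} gives $|x_k|\le\ell_k\le Cf_k^{1/8}$. On $H$ this would mean $0<|x_k|\le C'x_k^2$, which fails for large $k$. In either case the sequence eventually avoids $H$, and Fact~\ref{fact:rates} applies with $\theta=3/4$.
\end{proof}

Without convexity, the KL rate can fail on an open set even when the minimizer is unique.

\begin{example}\label{ex:notae}
Let $f(x,y)=x^2y^2+x^6+y^8$, and run gradient descent with a small constant step. Then $f_k\asymp k^{-4/3}$ on one open set of initial points, and $f_k=O(k^{-3/2})$ on another. Both sets have the origin in their closure.
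\end{example}
\begin{proof}
Here $R(t)\sim t^{1/8}$, so Theorem~\ref{thm:main} provides the first set. One step multiplies $x$ by $1-\lambda(2y^2+6x^4)$ and $y$ by $1-\lambda(2x^2+8y^6)$. Hence the set $\{2|y|<|x|<\varepsilon\}$ is invariant for small $\varepsilon$. On this set $f\ge c\norm{(x,y)}^6$. Since $x\,\partial_xf+y\,\partial_yf\ge4f$, we obtain $\norm{\nabla f}\ge c'f^{5/6}$ there. Fact~\ref{fact:rates} gives $f_k=O(k^{-3/2})$.
\end{proof}

\begin{remark}
Polynomial boundedness is needed in Proposition~\ref{prop:regular}(ii). The function $f(x,y)=|y|^x$ on $[3,4]\times\R$ is definable in the real exponential field. At $(x,0)$ with $3<x<4$, its normal radius is $t^{1/x}$. On the line through $(x',0)$ parallel to the $y$-axis, the slope is of order $f^{1-1/x'}$. For $x'>x$, the function $\sigma$ associated with $(x,0)$ therefore tends to zero along that line. None of these minimizers is regular.
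\end{remark}

\section{Conclusion}\label{sec:conclusion}

For definable functions, question \eqref{eq:question} has an affirmative answer at every degenerate strict minimizer and, in polynomially bounded structures, at generic degenerate minimizers. There the exact modulus can be read off from the sublevel sets, and it gives the true order of the length and the error of all descent sequences starting in an explicit region. At nongeneric minimizers the answer can be negative. Some questions remain:
\begin{itemize}
\item What is the limiting constant in Corollary~\ref{cor:PALM}, when it exists? We expect it to depend on the step sizes and on the coupling between the blocks.
\item Does Theorem~\ref{thm:ae} extend from gradient descent to PALM on convex analytic problems?
\item At which saddle points and nongeneric minimizers does a given algorithm attain the exact modulus?
\end{itemize}

\end{document}
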